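# Performance Gaps and the Minimax Cost of Poisoning in Convex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex Lipschitz losses can be learned at the rate $1/\sqrt n$ in every dimension $d$. We determine what becomes of this rate when an adversary inspects the sample and replaces an $\alpha$ fraction of it. Up to universal constants, the minimax excess risk is

$$\frac1{\sqrt n}+\alpha+\min\Big\{\alpha^{3/4}\Big(\frac dn\Big)^{1/4},\ \sqrt\alpha\Big\}.$$

We also obtain matching bounds for every level of smoothness, with and without strong convexity. Our main tool is the *performance gap*, which Wang et al. (2023) developed for transfer and multitask learning. We treat the clean and poisoned samples as two tasks. The gap between them bounds the complexity of the poisoned model, and it is quadratic in $\alpha$. This leads to $\mathsf{gapGibbs}$, which draws one hypothesis from a Gibbs distribution built on a random half of the data and attains all of these rates. Regularized empirical risk minimization, in contrast, can be polynomially suboptimal.

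## 1. Introduction

Stochastic convex optimization is the standard example of learning without uniform convergence. On the unit ball of $\mathbb R^d$, stable algorithms learn convex Lipschitz losses with excess risk $O(1/\sqrt n)$, although some empirical risk minimizers fail when $d\gtrsim n$ (Shalev-Shwartz et al., 2010; Feldman, 2016). Stability arguments use the independence of the examples. That independence is lost under *strong contamination*, where an adversary reads the sample and then replaces an $\alpha$ fraction of it.

Gao et al. (2025) describe the optimal rates under such contamination as a fundamental open problem. They solve it, up to logarithmic factors, when the gradient covariance is bounded in operator norm. To our knowledge, the classical Lipschitz class has remained open. For this class, published results give a lower bound of order $n^{-1/2}+\alpha$ and an upper bound of order $n^{-1/2}+\min\{\sqrt\alpha,\ \alpha+d/n\}$, up to logarithms. When $d\ge n$, the cost of poisoning was therefore known only to lie between $\alpha$ and $\sqrt\alpha$.

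This paper answers the following question: *when uniform convergence is unavailable, how much harm can a poisoned fraction of the sample do to the best learner?* We give the answer up to universal constants, jointly in $n$, $d$, $\alpha$, and the smoothness and strong convexity of the loss. Neither previous bound is tight. At $d=n$, for example, the minimax risk is of order $n^{-1/2}+\alpha^{3/4}$.

The analysis builds on an idea of Wang et al. (2023). They measure the distance between two tasks by evaluating the optimal model of each on the objective of the other. They then use this performance gap to bound *model complexity*, whereas a discrepancy is used to bound a difference of risks. We apply the idea to the clean and poisoned samples. With an entropic regularizer, their gap bounds the relative entropy of the poisoned model with respect to the clean one. The discrepancy between the samples is linear in $\alpha$ and the gap is quadratic, and this difference produces the correct exponents.

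Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 states the gap bound and the minimax rates. Section 5 describes $\mathsf{gapGibbs}$, and Section 6 concludes. All proofs are in Appendix A.

## 2. Related Work

### 2.1 Learning from corrupted data

Strong contamination was introduced in classification as nasty noise (Bshouty et al., 2002). For general convex losses, robust gradient estimation was studied by Diakonikolas et al. (2019), Prasad et al. (2020), and Gao et al. (2025). The last of these gives $\tilde O(\sqrt\alpha+\sqrt{d/n})$ for Lipschitz losses, and its matching lower bound concerns a larger class. Konstantinov et al. (2020) filter untrusted data sources by their discrepancy, assuming uniform convergence. Boudou et al. (2025) determine the stability of particular robust gradient methods under poisoning.

Another line of work compares adversaries that see the sample with oblivious ones, which corrupt only the distribution. Subsampling makes the two equivalent after an increase in sample size that is polynomial in the original size and in the logarithm of the size of the example space (Blanc et al., 2022; Blanc and Valiant, 2025). Separations are known for Gaussian mean testing (Canonne et al., 2023) and distribution learning (Lechner et al., 2025).

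### 2.2 Generalization in convex learning

We use uniform stability (Bousquet and Elisseeff, 2002) and the PAC-Bayesian change of measure (Catoni, 2007), with a prior trained on part of the sample as in Ambroladze et al. (2006). Our prior is trained on the *clean* data, so it exists only in the analysis. Gopi et al. (2022) studied regularized Gibbs distributions and their Wasserstein stability in private optimization. Aminian et al. (2022) related their generalization error to symmetrized relative entropy.

Carmon et al. (2024) proved that approximate empirical risk minimizers generalize with $\tilde O(d/\epsilon+1/\epsilon^2)$ examples, which yields the $d/n$ bound quoted above. We borrow their decomposition of the loss into a linear part and a non-negative remainder. Our lower bound starts from Feldman's (2016) device of many well-separated directions, some of which no training example penalizes.

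Feldman's construction defeats particular empirical risk minimizers, while stable learners avoid the unpenalized directions. We show that poisoning can make such a direction indistinguishable from the useful ones, which defeats every learner.

## 3. Preliminaries

### 3.1 Problem Settings

A *problem* consists of a compact convex set $\mathcal H\subset\mathbb R^d$ with non-empty interior, an example space $\mathcal Z$, and a measurable loss $\ell:\mathbb R^d\times\mathcal Z\to\mathbb R$ that is convex in its first argument. We write $\mathcal L_U(h)$ for the average loss on a sample $U$. We write $\mathcal L_{\mathcal D}(h)$ for the expected loss under a distribution $\mathcal D$, and assume it is finite on $\mathbb R^d$. The excess risk is

$$\mathcal E(h)=\mathcal L_{\mathcal D}(h)-\min_{h'\in\mathcal H}\mathcal L_{\mathcal D}(h').$$

For a function $f$ and a distribution $Q$ on $\mathcal H$, let $f(Q)=\mathbb E_{h\sim Q}f(h)$. The symbol $\nabla$ is reserved for the performance gap, and $\partial$ denotes gradients and subdifferentials. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only. Throughout, $n\ge2$ and $m=\alpha n$ is an integer with $1\le m\le n$.

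### 3.2 Definitions

**Definition 1 (Strong contamination).** A clean sample $S\sim\mathcal D^n$ is drawn. A possibly randomized adversary, who knows $\mathcal D$, $S$ and the learning algorithm, replaces at most $m$ examples by arbitrary elements of $\mathcal Z$. The learner receives the result $\tilde S$ and returns $\hat h\in\mathcal H$, using random coins independent of $(S,\tilde S)$.

**Definition 2 (Problem classes).** A loss is *1-Lipschitz* if all subgradients of every $\ell(\cdot,z)$ at points of $\mathcal H$ have norm at most 1. It is *$M$-smooth* if every $\ell(\cdot,z)$ has an $M$-Lipschitz gradient on $\mathbb R^d$. The value $M=\infty$ imposes no condition. Among the 1-Lipschitz, $M$-smooth problems in dimension $d$:

- $\mathcal C(d,M)$ contains those with $\mathcal H$ inside the unit ball;
- $\mathcal C_\lambda(d,M)$ contains those for which every $\ell(\cdot,z)$ is $\lambda$-strongly convex on $\mathcal H$.

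Other Lipschitz constants and radii follow by rescaling.

**Definition 3 (Minimax risk).** For a class $\mathcal C$ of problems,

$$\mathfrak M(\mathcal C)=\sup_{\text{problem}\in\mathcal C}\ \inf_{\text{learner}}\ \sup_{\mathcal D,\ \text{adversary}}\ \mathbb E\,\mathcal E(\hat h).$$

## 4. Main Results

We first bound the risk of a poisoned model through a performance gap. We then state the minimax rates, all of which this bound attains.

### 4.1 The Gap between Clean and Poisoned Samples

Fix a problem in $\mathcal C_\lambda(d,M)$ and a temperature $T>0$. For a sample $U$, consider the following objective over distributions on $\mathcal H$:

$$\mathcal V_U(Q)=\mathcal L_U(Q)+T\,\mathrm{KL}\big(Q\,\|\,\mathrm{Unif}(\mathcal H)\big).$$

Its minimizer is the Gibbs distribution $Q_U$, with density proportional to $\exp(-\mathcal L_U(h)/T)$ on $\mathcal H$. The next definition is that of Wang et al. (2023), applied to this objective.

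**Definition 4 (Performance gap for poisoning).** The performance gap between samples $U$ and $U'$ is

$$\nabla(U,U')=\big[\mathcal V_U(Q_{U'})-\mathcal V_U(Q_U)\big]+\big[\mathcal V_{U'}(Q_U)-\mathcal V_{U'}(Q_{U'})\big].$$

Let $J$ be a uniformly random subset of $\{1,\dots,n\}$ of size $N=\lfloor n/2\rfloor$, independent of $(S,\tilde S)$. Write $S_J$ and $\tilde S_J$ for the corresponding subsamples, and set

$$\kappa=\min\Big\{\frac M\lambda,\frac1\alpha\Big\},\qquad \omega=\min\Big\{\kappa,\sqrt{\frac{\kappa d}n}\Big\}.\tag{1}$$

**Theorem 5.** Let $B=36\kappa\alpha^2/\lambda$. For every distribution and every adversary,

$$\mathbb E\,\mathcal E(Q_{\tilde S_J})\le\frac{80}{\lambda n}+\frac{256\alpha^2}\lambda+8Td+2B\min\Big\{1,\ \frac{4\,\mathbb E\nabla(S_J,\tilde S_J)}{Tn}\Big\}.$$

**Remark 6.** The first two terms are present even in mean estimation, and the third is the price of randomization. The last term accounts for overfitting induced by the adversary. It has the form of a loss range times a complexity, divided by $n$. The range is $B$ rather than a constant, because losses above that level can be charged to the clean model. The complexity is $\nabla/T$, as the next lemma explains.

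**Lemma 7.** Let $U$ and $U'$ be samples of size $N$ that differ, up to reordering, in at most $s$ examples. Then

$$T\,\mathrm{KL}(Q_{U'}\|Q_U)\le\nabla(U,U')\le\frac{4s^2}{\lambda N^2}.$$

Moreover, $h\sim Q_U$ and $h'\sim Q_{U'}$ can be coupled so that $\|h-h'\|\le2s/(\lambda N)$ almost surely.

**Corollary 8.** With $T=\omega\alpha^2/(\lambda d)$,

$$\mathbb E\,\mathcal E(Q_{\tilde S_J})\lesssim\frac1{\lambda n}+\frac{\alpha^2}\lambda(1+\omega).$$

### 4.2 Convex Losses

Define

$$\Psi(M)=\min\Big\{\alpha^{1/2},\ \ \alpha^{3/4}\Big(\frac dn\Big)^{1/4},\ \ \alpha^{2/3}M^{1/3},\ \ \alpha^{4/5}\Big(\frac{Md}n\Big)^{1/5}\Big\}.\tag{2}$$

**Theorem 9.** For every $d\ge1$ and $M\in(0,\infty]$,

$$\mathfrak M\big(\mathcal C(d,M)\big)\asymp\frac1{\sqrt n}+\alpha+\Psi(M).$$

**Remark 10.** An oblivious adversary moves $\mathcal D$ by $\alpha$ in total variation. This changes risk differences by at most $4\alpha$, so the oblivious rate is $n^{-1/2}+\alpha$. The term $\Psi$ is thus the price of letting the adversary see the sample. Constant smoothness does not remove it: for $M=1$ and large $d$, it equals $\alpha^{2/3}$.

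For non-smooth losses and a target error $\epsilon$ with $\alpha\ll\epsilon\ll\sqrt\alpha$, the sample complexity is

$$n\asymp\frac1{\epsilon^2}+\frac{d\alpha^3}{\epsilon^4}.$$

Learning with a dimension-free sample size is therefore possible down to error of order $\sqrt\alpha$, and no further.

**Remark 11.** The exponent $3/4$ depends on the quadratic bound in Lemma 7. The discrepancy between the two samples gives only $\nabla\lesssim\alpha$. Inserting that bound in Theorem 5 would yield $\alpha^{2/3}(d/n)^{1/3}$ in place of $\alpha^{3/4}(d/n)^{1/4}$.

### 4.3 Strongly Convex Losses

**Theorem 12.** For every $d\ge1$, $\lambda>0$ and $M\in[2\lambda,\infty]$, with $\kappa$ as in (1),

$$\mathfrak M\big(\mathcal C_\lambda(d,M)\big)\asymp\frac1{\lambda n}+\frac{\alpha^2}\lambda\Big(1+\min\Big\{\kappa,\sqrt{\frac{\kappa d}n}\Big\}\Big).$$

**Remark 13.** Poisoning moves the empirical minimizer by $O(\alpha/\lambda)$. Converting this distance into risk introduces the condition number $\kappa$. Theorem 12 shows that this factor is unavoidable when $d\ge\kappa n$, and that it can be removed entirely when $n\ge\kappa d$.

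## 5. Algorithmic Instantiations

Theorem 5 suggests three design rules.

1. Make the objective strongly convex, so that both the gap and the range $B$ are small.
2. Use a positive temperature, so that a small gap implies a small complexity.
3. Train on a random half of the sample. By stability, the model then also fits the other half, whose clean version is independent of the clean model.

Algorithm 1 follows these rules. It does not try to identify the poisoned examples.

> **Algorithm 1: $\mathsf{gapGibbs}$**
>
> **Input:** $\tilde S$, $\alpha$, $M$, and $\lambda$ if the loss is strongly convex.
>
> 1. For a problem in $\mathcal C(d,M)$, set $\eta=\max\{n^{-1/2},\alpha,\Psi(M)\}$. Replace $\ell$ by $\frac12\big(\ell+\frac\eta2\|h\|^2\big)$, set $\lambda=\eta/2$, and replace $M$ by $(M+\eta)/2$.
> 2. Compute $\omega$ from (1) and set $T=\omega\alpha^2/(\lambda d)$.
> 3. Draw a uniformly random subset $J$ of $\lfloor n/2\rfloor$ indices.
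>
> **Output:** $\hat h\sim Q_{\tilde S_J}$.

This algorithm attains the upper bounds in Theorems 9 and 12. Its only substantial computation is one draw from a log-concave density, which can be approximated in polynomial time in the usual oracle model (Lovász and Vempala, 2007). By Jensen's inequality, the deterministic rule $\mathbb E[\hat h\mid\tilde S]$ has the same guarantee. The rates therefore do not depend on hiding random coins from the adversary.

The first rule alone is not sufficient.

**Proposition 14.** Let $d\ge\alpha n$. For every $\lambda>0$, there are a problem in $\mathcal C(d,\infty)$, a distribution and an adversary for which

$$h_\lambda=\arg\min_{h\in\mathcal H}\ \mathcal L_{\tilde S}(h)+\frac\lambda2\|h\|^2$$

satisfies $\mathbb E\,\mathcal E(h_\lambda)\gtrsim\sqrt{\alpha\min\{1,d/n\}}$.

Table 1 compares the resulting rates.

**Table 1.** Cost of poisoning for non-smooth convex losses, omitting the term $n^{-1/2}$.

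| | $d\le\alpha n$ | $\alpha n\le d\le n$ | $n\le d\le n/\alpha$ | $d\ge n/\alpha$ |
|---|---|---|---|---|
| Minimax, oblivious adversary | $\alpha$ | $\alpha$ | $\alpha$ | $\alpha$ |
| $h_\lambda$ (lower bound) | $\alpha$ | $\sqrt{\alpha d/n}$ | $\sqrt\alpha$ | $\sqrt\alpha$ |
| $\mathsf{gapGibbs}$ (minimax) | $\alpha$ | $\alpha^{3/4}(d/n)^{1/4}$ | $\alpha^{3/4}(d/n)^{1/4}$ | $\sqrt\alpha$ |

## 6. Conclusion

We determined the minimax risk of Lipschitz convex learning under strong contamination, for all dimensions and levels of smoothness. The upper bounds use the performance gap between the clean and poisoned samples as a measure of model complexity. The lower bounds show that this loses only a constant factor.

Our guarantees hold in expectation, and the algorithm uses the value of $\alpha$. Sharp high-probability bounds, adaptation to an unknown $\alpha$, and non-Euclidean geometries are not addressed here.

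## Appendix A. Proof of Theoretical Results

### A.1 The Gap between Clean and Poisoned Samples

The coupling in Lemma 7 is a known property of Lipschitz perturbations of strongly log-concave measures (Khudiakova et al., 2024). We include the argument to cover constrained, non-smooth losses.

**Proof of Lemma 7.** The function $\Delta=\mathcal L_{U'}-\mathcal L_U$ is $\delta$-Lipschitz on $\mathcal H$, with $\delta=2s/N$. Extend its restriction to $\mathcal H$ to a $\delta$-Lipschitz function on $\mathbb R^d$. Likewise, extend $\mathcal L_U-\frac\lambda2\|\cdot\|^2$ from $\mathcal H$ to a convex Lipschitz function $f$ on $\mathbb R^d$.

For $\sigma\in(0,1]$, let a superscript $\sigma$ denote convolution with $\mathcal N(0,\sigma^2I)$, and put

$$W(h)=f^\sigma(h)+\frac\lambda2\|h\|^2+\frac{\operatorname{dist}(h,\mathcal H)^2}\sigma,\qquad W'=W+\Delta^\sigma.$$

Both functions have globally Lipschitz gradients. Also, $W$ is $\lambda$-strongly convex and $\|\partial\Delta^\sigma\|\le\delta$. Let $P\propto e^{-W/T}$ and $P'\propto e^{-W'/T}$. Run the diffusions

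$$dX_\tau=-\partial W(X_\tau)\,d\tau+\sqrt{2T}\,d\mathsf B_\tau,\qquad dX'_\tau=-\partial W'(X'_\tau)\,d\tau+\sqrt{2T}\,d\mathsf B_\tau$$

with the same Brownian motion, starting from their invariant laws $P$ and $P'$. Their difference is differentiable in $\tau$. Wherever it is non-zero, strong convexity gives

$$\frac d{d\tau}\|X_\tau-X'_\tau\|\le-\lambda\|X_\tau-X'_\tau\|+\delta.$$

Hence $\|X_\tau-X'_\tau\|\le e^{-\lambda\tau}\|X_0-X'_0\|+\delta/\lambda$. A subsequential weak limit as $\tau\to\infty$ is a coupling of $P$ and $P'$ supported on the closed set $\{\|h-h'\|\le\delta/\lambda\}$.

As $\sigma\to0$, dominated convergence gives $P\to Q_U$ and $P'\to Q_{U'}$ in total variation. A second weak limit gives the required coupling.

The entropy terms cancel in Definition 4. Using the coupling,

$$\nabla(U,U')=\Delta(Q_U)-\Delta(Q_{U'})\le\delta^2/\lambda.$$

Finally, $\mathcal V_U(Q)-\mathcal V_U(Q_U)=T\,\mathrm{KL}(Q\|Q_U)$ for every $Q$. Thus

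$$\nabla(U,U')=T\,\mathrm{KL}(Q_{U'}\|Q_U)+T\,\mathrm{KL}(Q_U\|Q_{U'})\ge T\,\mathrm{KL}(Q_{U'}\|Q_U).\qquad\blacksquare$$

The next lemma concerns a fixed sequence of examples, so it applies to poisoned samples.

**Lemma 15.** Let $\epsilon_0=Td+6/(\lambda n)$. For every $U=(u_1,\dots,u_n)\in\mathcal Z^n$ and every $h_0\in\mathcal H$,

$$\mathbb E_J\big[\mathcal L_{U_{J^c}}(Q_{U_J})-\mathcal L_{U_{J^c}}(h_0)\big]\le\epsilon_0.$$

**Proof.** We first recall the bound of Kalai and Vempala (2006) and de Klerk and Laurent (2018). If $f$ is convex and $Q\propto e^{-f/T}$ on $\mathcal H$, then

$$f(Q)\le\min_{\mathcal H}f+Td.\tag{3}$$

To see this, translate so that the minimum is $f(0)=0$. For $s\in(0,1)$, we have $s\mathcal H\subset\mathcal H$ and $f(sh)\le sf(h)$. Therefore $\int_{\mathcal H}e^{-f/T}\ge s^d\int_{\mathcal H}e^{-sf/T}$, that is, $\mathbb E_Qe^{(1-s)f/T}\le s^{-d}$. Jensen's inequality and the limit $s\to1$ give (3).

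Now choose $i\in J$ and $j\notin J$ uniformly, and let $J'=(J\setminus\{i\})\cup\{j\}$. The pairs $(J,j)$ and $(J',i)$ have the same law. By the coupling in Lemma 7 with $s=1$,

$$\mathbb E\,\ell(Q_{U_J},u_j)=\mathbb E\,\ell(Q_{U_{J'}},u_i)\le\mathbb E\,\ell(Q_{U_J},u_i)+\frac2{\lambda N}.$$

The left side equals $\mathbb E\,\mathcal L_{U_{J^c}}(Q_{U_J})$. By (3), the expectation on the right is at most $\mathbb E\,\mathcal L_{U_J}(h_0)+Td$. The claim follows from $\mathbb E\,\mathcal L_{U_J}(h_0)=\mathbb E\,\mathcal L_{U_{J^c}}(h_0)$ and $N\ge n/3$. $\blacksquare$

**Proof of Theorem 5.** Write $Q=Q_{S_J}$, $\tilde Q=Q_{\tilde S_J}$, $S'=S_{J^c}$ and $\tilde S'=\tilde S_{J^c}$. The sample $S'$ consists of $N'=n-N\ge n/2$ independent draws from $\mathcal D$, and it is independent of $Q$. Let $X=\mathbb E\,\mathcal E(\tilde Q)$, which is finite because $\mathcal H$ is compact.

Let $h_0$ minimize $\mathcal L_{\mathcal D}$ on $\mathcal H$. There is $\bar g\in\partial\mathcal L_{\mathcal D}(h_0)$ such that

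$$a(h):=\langle\bar g,h-h_0\rangle\ge0\quad\text{on }\mathcal H.$$

Every subgradient of a finite expectation of convex functions is the expectation of a measurable selection of subgradients (Bertsekas, 1973). Thus $\bar g=\mathbb E\,g(z)$ with $g(z)\in\partial\ell(h_0,z)$ and $\|g(z)\|\le1$. Define

$$b(h,z)=\ell(h,z)-\ell(h_0,z)-\langle g(z),h-h_0\rangle\ge0,\qquad\phi(h,z)=\min\{b(h,z),B\}.$$

Subscripts $\mathcal D$ and $S'$ denote averages over $z$. In particular, $\mathcal E=b_{\mathcal D}+a$.

*Step 1: the clean model is accurate.* Apply Lemma 15 to $U=S$ and take expectations. Since $S'$ is independent of $Q$,

$$\mathbb E\,b_{\mathcal D}(Q)\le\mathbb E\,\mathcal E(Q)\le\epsilon_0.\tag{4}$$

*Step 2: the poisoned model fits the clean held-out examples.* The function $\mathcal L_{S'}-\mathcal L_{\tilde S'}$ is Lipschitz on $\mathcal H$ with constant $2m/N'\le4\alpha$. Put $\zeta=4\alpha+\|g_{S'}-\bar g\|$. For all $h\in\mathcal H$,

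$$b_{S'}(h)+a(h)\le\mathcal L_{\tilde S'}(h)-\mathcal L_{\tilde S'}(h_0)+\zeta\|h-h_0\|.$$

Strong convexity gives $\mathcal E(h)\ge\frac\lambda2\|h-h_0\|^2$, so

$$\zeta\|h-h_0\|\le\frac{2\zeta^2}\lambda+\frac\lambda8\|h-h_0\|^2\le\frac{2\zeta^2}\lambda+\frac{\mathcal E(h)}4.$$

Also $\mathbb E\zeta^2\le32\alpha^2+4/n$. Since $J$ is independent of $\tilde S$, Lemma 15 applies to $U=\tilde S$ and yields

$$\mathbb E\big[b_{S'}(\tilde Q)+a(\tilde Q)\big]\le\epsilon_0+\frac{64\alpha^2}\lambda+\frac8{\lambda n}+\frac X4.\tag{5}$$

*Step 3: large losses are charged to the clean model.* By Lemma 7, we can couple $h\sim Q$ and $\tilde h\sim\tilde Q$ within distance $\theta=6\alpha/\lambda$. Since $b(\cdot,z)$ is 2-Lipschitz on $\mathcal H$,

$$b(\tilde h,z)\le b(h,z)+2\theta.$$

If $M<\infty$, then $b(\cdot,z)$ is non-negative and $M$-smooth on $\mathbb R^d$. Hence $\|\partial b\|^2\le2Mb$, and

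$$b(\tilde h,z)\le b(h,z)+\theta\sqrt{2Mb(h,z)}+\frac{M\theta^2}2\le2b(h,z)+M\theta^2.$$

As $B\ge\min\{2\theta,M\theta^2\}$, we obtain $(b(\tilde h,z)-B)_+\le2b(h,z)$. Since $b=\phi+(b-B)_+$, inequality (4) gives

$$\mathbb E\,b_{\mathcal D}(\tilde Q)\le\mathbb E\,\phi_{\mathcal D}(\tilde Q)+2\epsilon_0.\tag{6}$$

*Step 4: the gap controls the remaining losses.* Let

$$\Phi(h)=\frac{N'}B\Big(\frac12\phi_{\mathcal D}(h)-\phi_{S'}(h)\Big).$$

For a fixed $h$, the inequality $e^{-x}\le1-x/2$ on $[0,1]$ gives $\mathbb E_ze^{-\phi(h,z)/B}\le e^{-\phi_{\mathcal D}(h)/(2B)}$. Hence $\mathbb E_{S'}e^{\Phi(h)}\le1$. Since $Q$ is independent of $S'$, we have $\mathbb E\int e^\Phi\,dQ\le1$.

The Donsker–Varadhan inequality

$$\Phi(\tilde Q)\le\mathrm{KL}(\tilde Q\|Q)+\log\int e^\Phi\,dQ$$

holds for every realization, however $\tilde Q$ depends on $S'$. Jensen's inequality and Lemma 7 therefore give $\mathbb E\,\Phi(\tilde Q)\le\mathbb E\nabla(S_J,\tilde S_J)/T$. Using also $\phi\le b$ and $\phi\le B$, we conclude that

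$$\mathbb E\,\phi_{\mathcal D}(\tilde Q)\le2\,\mathbb E\,b_{S'}(\tilde Q)+\Xi,\qquad\Xi:=B\min\Big\{1,\frac{4\,\mathbb E\nabla(S_J,\tilde S_J)}{Tn}\Big\}.\tag{7}$$

*Step 5: conclusion.* Combine (6) and (7), use $a\ge0$, and then apply (5):

$$X\le2\,\mathbb E\big[b_{S'}(\tilde Q)+a(\tilde Q)\big]+2\epsilon_0+\Xi\le4\epsilon_0+\frac{128\alpha^2}\lambda+\frac{16}{\lambda n}+\frac X2+\Xi.$$

Rearranging and substituting $\epsilon_0$ proves the theorem. $\blacksquare$

**Proof of Corollary 8.** Lemma 7 gives $\nabla(S_J,\tilde S_J)\le36\alpha^2/\lambda$. We have $Td=\omega\alpha^2/\lambda$, and the last term of Theorem 5 is at most

$$\frac{72\alpha^2}\lambda\min\Big\{\kappa,\frac{144\kappa d}{\omega n}\Big\}.$$

This minimum is at most $144\omega$ for either value of $\omega$ in (1). $\blacksquare$

### A.2 Convex Losses

**Proof of Theorem 9, upper bound.** Note that $\eta\le1$. The modified loss in Algorithm 1 is 1-Lipschitz, $\frac\eta2$-strongly convex and $\frac{M+\eta}2$-smooth. If $\mathcal E'$ is its excess risk, then $\mathcal E\le2\mathcal E'+\eta/2$.

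Let $\kappa_0=\min\{M/\eta,1/\alpha\}$. For the modified loss, $\kappa\le1+\kappa_0$. Considering $\kappa_0\le1$ and $\kappa_0>1$ separately gives $\omega\le2+2\min\{\kappa_0,\sqrt{\kappa_0d/n}\}$. By Corollary 8,

$$\mathbb E\,\mathcal E(\hat h)\lesssim\eta+\frac1{\eta n}+\frac{\alpha^2}\eta+\min\Big\{\frac\alpha\eta,\ \frac{\alpha^{3/2}}\eta\sqrt{\frac dn},\ \frac{M\alpha^2}{\eta^2},\ \frac{\alpha^2}{\eta^{3/2}}\sqrt{\frac{Md}n}\Big\}.$$

Each entry of the minimum is at most $\eta$ exactly when $\eta$ is at least the corresponding entry of (2). Since $\eta=\max\{n^{-1/2},\alpha,\Psi(M)\}$, the right side is at most $4\eta$. $\blacksquare$

**Proof of Theorem 9, lower bound.** Throughout, $\mathcal H$ is the unit ball.

*Step 1: the terms $n^{-1/2}$ and $\alpha$.* This is the standard two-point argument. Let $\ell(h,z)=zh_1$, where $z\in\{-1,1\}$ has mean $\pm\gamma$. The excess risk is $\gamma(1\pm h_1)$. If the two laws of the learner's input are within total variation $1/2$, then one of the two expected excess risks is at least $\gamma/2$.

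For $\gamma=1/(4\sqrt n)$, this holds without corruption, by Pinsker's inequality. For $\gamma=\alpha/2$, couple the two clean samples so that they differ in $\mathrm{Bin}(n,\alpha/2)$ positions. By Markov's inequality, the adversary can turn the first into the second with probability at least $1/2$.

It remains to prove a lower bound of order $\Psi(M)$ when $x:=\Psi(M)/\alpha\ge15$.

*Step 2: parameters.* By (2),

$$\alpha x^2\le1,\qquad\alpha x^4\le d/n,\qquad\alpha x^3\le M,\qquad\alpha x^5\le Md/n.$$

Let $k=\lfloor x^2/100\rfloor\ge2$ and $t=k^{-1/2}$. These four inequalities imply

$$\alpha k\le\frac1{100}\min\Big\{1,\frac d{kn}\Big\}\min\{1,Mt\}.\tag{8}$$

Since $\alpha n\ge1$, it follows that $r:=\lfloor d/k\rfloor\ge200$. Put

$$q=\min\Big\{\frac12,\frac r{32n}\Big\},\qquad\pi=\frac\alpha{200},\qquad p=(k-1)\pi.$$

Then $k\pi\le1$ and $q\ge\frac1{64}\min\{1,d/(kn)\}$.

For $s\ge0$, let $\psi(s)=Ms^2/2$ if $s\le1/M$, and $\psi(s)=s-1/(2M)$ otherwise. For $M=\infty$, let $\psi(s)=s$. The ratio $\psi(s)/s$ is non-decreasing and is at least $\frac12\min\{1,Ms\}$. By (8),

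$$q\,\frac{\psi(t/4)}{t/4}\ge\frac1{512}\min\Big\{1,\frac d{kn}\Big\}\min\{1,Mt\}\ge p.$$

Consequently,

$$q\,\psi\big((y-t/2)_+\big)\ge p\,(y-3t/4)\qquad\text{for all }y\in\mathbb R.\tag{9}$$

Indeed, the right side is non-positive for $y\le3t/4$. For larger $y$, the left side is at least $p(y-t/2)$.

*Step 3: the problem.* By Hoeffding's inequality, a given vector of $\{\pm r^{-1/2}\}^r$ has inner product above $1/2$ with at most a fraction $e^{-r/8}$ of that set. Greedy selection therefore gives at least $e^{r/8}$ unit vectors with pairwise inner products at most $1/2$. Place copies $\mathcal W_1,\dots,\mathcal W_k$ of this set in $k$ disjoint blocks of coordinates, and call their elements *atoms*.

An example is a pair $z=(u,F)$. Here $u$ is an atom or zero, and $F$ is a set of atoms, which we call *flagged*. Define

$$K_F=\{h\in\mathbb R^d:\langle a,h\rangle\le t/2\text{ for all }a\in F\},\qquad\ell(h,z)=\tfrac12\Big(\psi\big(\operatorname{dist}(h,K_F)\big)-\langle u,h\rangle\Big).\tag{10}$$

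The function $\psi(\operatorname{dist}(\cdot,K_F))$ is the distance to a closed convex set when $M=\infty$, and its Moreau envelope otherwise. It is therefore convex, 1-Lipschitz and $M$-smooth. Hence the problem belongs to $\mathcal C(d,M)$.

*Step 4: the distributions and the adversary.* Choose $j\in\{1,\dots,k\}$ and $v_i\in\mathcal W_i$ for $1\le i\le k$, all uniformly and independently. An example from $\mathcal D=\mathcal D_{v,j}$ is generated as follows.

- Draw a hidden type $\iota\in\{0,\dots,k\}$, where each non-zero type has probability $\pi$. Set $u=v_\iota$ if $\iota\notin\{0,j\}$, and $u=0$ otherwise.
- Independently, flag each atom outside $\{v_1,\dots,v_k\}$ with probability $q$.

The adversary can draw the types from their conditional law given $S$, so we may assume that it knows them. Let $O\subset\mathcal W_j$ be the set of atoms of block $j$ flagged by no training example. Note that $v_j\in O$.

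The adversary draws $v'$ uniformly from $O$. Let $S^\circ$ be the sample obtained by setting $u=v'$ in every example of type $j$. The adversary returns $S^\circ$ if there are at most $m$ such examples, and returns $S$ otherwise.

Let $G$ be the event that there are at most $m$ examples of type $j$ and that $v'\ne v_j$. The first condition fails with probability at most $n\pi/m=1/200$. For the second, $|O|-1$ has law $\mathrm{Bin}(|\mathcal W_j|-1,(1-q)^n)$. Hence

$$\Pr(v'=v_j)=\mathbb E\frac1{|O|}\le\frac1{|\mathcal W_j|(1-q)^n}\le e^{-r/8+2qn}\le e^{-r/16}\le\frac1{200}.$$

Thus $\Pr(G^c)\le1/100$.

*Step 5: the poisoned block is hidden.* Let $w$ be $v$ with $v_j$ replaced by $v'$. We claim that $(w,S^\circ)$ is independent of $j$.

Fix $j$. The likelihood of the flags $F_1,\dots,F_n$ is the same for all $v$ whose atoms are unflagged, and it is zero for all other $v$. Given the flags, the $v_i$ are therefore independent and uniform on the unflagged atoms of their blocks. The adversary redraws $v_j$ from exactly this conditional law. So $(w,F_1,\dots,F_n)$ has the same law as $(v,F_1,\dots,F_n)$, and this law does not depend on $j$.

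The types are independent of these variables, and their law does not depend on $j$ either. Finally, $S^\circ$ is obtained by the rule $u=w_\iota$, with $w_0=0$, which does not involve $j$. This proves the claim.

*Step 6: the risk.* Let $h$ be the output of an arbitrary learner on $S^\circ$. On $G$, this is its actual output. Put

$$Y=\langle w_j,h\rangle,\qquad\bar Y=\frac1{k-1}\sum_{i\ne j}\langle w_i,h\rangle.$$

The $w_i$ are orthonormal, and $j$ is uniform and independent of $(w,h)$. Therefore

$$\mathbb EY=\mathbb E\bar Y,\qquad\mathbb E\bar Y^2\le\mathbb EY^2\le t^2.\tag{11}$$

The vector $h^*=t\sum_{i\ne j}v_i$ lies in $\mathcal H$, and it lies in $K_F$ for every $F$ that $\mathcal D$ can generate. Hence $2\mathcal L_{\mathcal D}(h^*)=-pt$.

On $G$, a fresh example flags $v'$ with probability $q$, and in that case $\operatorname{dist}(h,K_F)\ge(Y-t/2)_+$. By (9), on $G$,

$$2\mathcal E(h)\ge q\,\psi\big((Y-t/2)_+\big)-p\bar Y+pt\ge p\Big(\frac t4+Y-\bar Y\Big).$$

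By (11) and the Cauchy–Schwarz inequality,

$$\mathbb E\big[(Y-\bar Y)\mathbf 1_G\big]=-\mathbb E\big[(Y-\bar Y)\mathbf 1_{G^c}\big]\ge-2t\sqrt{\Pr(G^c)}\ge-\frac t5.$$

Excess risk is non-negative outside $G$, so

$$\mathbb E\,\mathcal E(\hat h)\ge\frac{pt}2\Big(\frac{99}{400}-\frac15\Big)\ge\frac{pt}{50}\gtrsim\alpha\sqrt k\gtrsim\Psi(M).$$

This is an average over $(v,j)$, so the bound holds for some $\mathcal D_{v,j}$. $\blacksquare$

### A.3 Strongly Convex Losses

**Proof of Theorem 12.** The upper bound is Corollary 8.

For the lower bound, let $0<R\le1/(2\lambda)$ and take any problem in $\mathcal C(d,MR)$. On the domain $R\mathcal H$, define

$$\ell'(h,z)=\frac R2\,\ell(h/R,z)+\frac\lambda2\|h\|^2.$$

This loss is 1-Lipschitz and $\lambda$-strongly convex, and its smoothness is at most $M/2+\lambda\le M$. The two excess risks satisfy $\frac R2\mathcal E(h/R)\le\mathcal E'(h)+\lambda R^2/2$. Rescaling the output of a learner for $\ell'$ gives a learner for $\ell$, and so

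$$\mathfrak M\big(\mathcal C_\lambda(d,M)\big)\ge\frac R2\Big(\mathfrak M\big(\mathcal C(d,MR)\big)-\lambda R\Big).\tag{12}$$

Let $\epsilon=\max\{n^{-1/2},\alpha,\alpha\sqrt\omega\}\le1$. Take $R=c\epsilon/\lambda$, where $c\le1/2$ will be a universal constant. If $\epsilon=\alpha\sqrt\omega$, then (1) gives

$$\epsilon^2\le\alpha,\qquad\epsilon^4\le\frac{\alpha^3d}n,\qquad c\epsilon^3\le\alpha^2MR,\qquad c\epsilon^5\le\frac{\alpha^4MRd}n,$$

and hence $\Psi(MR)\ge c^{1/3}\epsilon$. Otherwise, $\epsilon$ equals $n^{-1/2}$ or $\alpha$. In every case, Theorem 9 gives $\mathfrak M(\mathcal C(d,MR))\ge c_0c^{1/3}\epsilon$ for a universal $c_0>0$.

Choose $c$ so small that $c_0c^{1/3}\ge2c$. The right side of (12) is then at least $c^2\epsilon^2/(2\lambda)$, which is the claimed order. $\blacksquare$

### A.4 Regularized Empirical Risk Minimization

**Proof of Proposition 14.** Let $s=\min\{1,d/n\}$ and $\epsilon=\sqrt{\alpha s}\in[\alpha,1]$. Take $\mathcal H$ to be the unit ball.

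If $\lambda\ge\epsilon$, use the loss $-\epsilon h_1/2$ for every example. The first coordinate of $h_\lambda$ is $\epsilon/(2\lambda)\le1/2$, so the excess risk is at least $\epsilon/4$.

If $\lambda<\epsilon$, use the loss (10) with $M=\infty$, a single block of dimension $d$, and

$$t=\min\Big\{1,\frac\alpha{2\lambda}\Big\}\ge\frac\alpha{2\epsilon}.$$

Under $\mathcal D$, let $u=0$ and flag every atom independently with probability $q=\min\{1/2,d/(32n)\}\ge s/32$. With probability at least $1-\exp(-e^{d/16})\ge1/2$, some atom $v$ is flagged by no training example. In that case, the adversary sets $u=v$ in $m$ examples.

The regularized objective is then a non-negative distance term plus $-\frac\alpha2\langle v,h\rangle+\frac\lambda2\|h\|^2$. The latter function has the unique minimizer $tv$ on $\mathcal H$, and the distance term vanishes there. Hence $h_\lambda=tv$.

A fresh example flags $v$ with probability $q$, while $\mathcal L_{\mathcal D}(0)=0$. On this event, therefore, $\mathcal E(h_\lambda)\ge qt/4\ge\epsilon/256$. $\blacksquare$
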